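# Forward Selection in Decomposable Models Fits Only Linearly Many Edges to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much stepwise selection in decomposable models overfits when there is nothing to find. Among $n$ independent Gaussian variables, a constant fraction of all pairs pass any fixed significance test. Our main results are that (1) a chordal graph formed by adding edges of a dense random graph to a prescribed spanning tree with light-tailed degrees has only $O(n)$ edges, and (2) forward selection therefore stops at $\Theta(n)$ edges, for every fixed threshold, even if the sample size is only polylogarithmic in $n$.

We also show that backward selection, with the same test and a large sample, keeps almost all $\binom n2$ edges, and we prove a linear bound for forward selection with AIC on binary data.

## 1 Introduction

Decomposable models are attractive for large problems because their estimates and test statistics have closed forms [Lau96]. They are commonly learned by *forward selection*. An edge is *eligible* if adding it keeps the graph chordal, and the procedure adds the best eligible edge for as long as that edge is significant. Deshpande, Garofalakis and Jordan [DGJ01] characterized the eligible edges and showed how to maintain them in $O(n^2)$ time per step. The procedure remains in use, with AIC as one of the standard stopping rules [Lab26].

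This analysis leaves open how many steps are taken. We ask the question for independent variables, where every selected edge is false, as Freedman did for variable screening in regression [Fre83]. Under AIC about 16% of all pairs are significant. Each accepted edge can make further edges eligible, so false edges might feed on one another.

The closest result we know of is due to Krivelevich and Zhukovskii [KZ23]: the largest chordal subgraph of $G(n,p)$ has $\Theta(n\log n)$ edges. In the large-sample limit the significant pairs form such a random graph, so forward selection takes $O(n\log n)$ steps. Every chordal graph can be built by eligible additions [DGJ01, Theorem A.2], so eligibility and significance alone give no better bound.

This paper makes two main contributions. First, we show that the logarithm disappears when the chordal graph must contain a prescribed spanning tree with light-tailed degrees. Second, we apply this to the Chow–Liu tree [CL68], which greedy selection always includes, and find that forward selection fits $\Theta(n)$ edges to Gaussian noise. This needs no large-sample limit: $(\log n)^{12}$ observations suffice.

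In Section 2, we state the combinatorial theorem, and in Section 3 we develop the counting tools behind it. Section 4 analyzes forward selection, Section 5 backward selection, and Section 6 binary data. Section 7 concludes, and the longer proofs are in the appendices.

## 2 Bounding Chordal Subgraphs of Random Graphs

All graphs have vertex set $V$, with $|V|=n$, and are identified with their edge sets. We write $\Lambda=\log n$, and "whp" for "with probability tending to 1 as $n\to\infty$." The constant $C$ may change from line to line.

Without further constraints, the answer is known:

**Theorem 2.1** [KZ23] For fixed $0<p<1$, the largest chordal subgraph of $G(n,p)$ has $\Theta(n\log n)$ edges whp.

**Definition:** For a spanning tree $T$, let $\mathrm{vol}(X)=\sum_{x\in X}\deg_T(x)$. The tree is *$D$-tame* if $\mathrm{vol}(X)\le D|X|\log(en/|X|)$ for all nonempty $X\subseteq V$.

Trees of maximum degree $D$ are $D$-tame. In a $D$-tame tree at most $ne^{1-t/D}$ vertices have degree at least $t$. Hence, for all $X$ and $k\ge0$,
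$$\sum_v\deg_T(v)^2\le Cn,\qquad \mathrm{vol}(X)\le k|X|+Cne^{-k/(2D)}.\tag{1}$$

**Definition:** A random graph $R$ is *$\beta$-spread outside $T$* if $P(H\subseteq R)\le\beta^{|H|}$ for every fixed graph $H$ that is disjoint from $T$ and has degeneracy at most $\Lambda^{3/2}$. (The degeneracy is the largest minimum degree of a subgraph.)

An example is $G(n,\beta)$. For fixed $\beta<1$ and $s=\lfloor\Lambda^{3/2}\rfloor$ we have $n^s\beta^{\binom s2-s}\to0$, so
$$\text{whp every clique of }T\cup R\text{ has fewer than }\Lambda^{3/2}\text{ vertices.}\tag{2}$$

Our counterpart to Theorem 2.1 is proved in Appendix A:

**Theorem 2.2** For every $D$ and $0<\beta<1$ there is a constant $K$ with the following property. If $T$ is $D$-tame and $R$ is $\beta$-spread outside $T$, then whp every chordal graph $G$ with $T\subseteq G\subseteq T\cup R$ has at most $Kn$ edges. The convergence is uniform in $T$ and $R$. For $\beta\le1/2$ one can take $K=1+C/\log(1/\beta)$, where $C$ depends only on $D$.

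Some degree condition is necessary. Joining one vertex to all the others preserves chordality, so a star $T$ still allows $\Theta(n\log n)$ edges.

## 3 Counting Models That Contain a Tree

In this section $T$ is a fixed $D$-tame tree, and $G\supseteq T$ is a chordal graph with $m$ edges.

### 3.1 Elimination Tree

We use the standard elimination tree [Liu90]. Fix a perfect elimination order of $G$. Let $M(v)$ be the set of later neighbors of $v$, let $d_v=|M(v)|$, and let $B(v)$ be the clique $M(v)\cup\{v\}$. Then $m=\sum_v d_v$.

**Definition:** The *elimination tree* $F$ is the rooted tree on $V$ in which the parent $p(v)$ of $v$ is the earliest vertex of $M(v)$.

Children, ancestors and descendants always refer to $F$. We write $V_w$ for the subtree rooted at $w$, and $\mathrm{ch}(Y)$ for the total number of children of the vertices in $Y$.

**Lemma 3.1**

1. Each $y\in M(v)$ is an ancestor of $v$, and $y\in B(x)$ for every $x$ on the $F$-path from $v$ to $y$.
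2. Every edge of $G$ leaving $V_w$ ends in $B(p(w))$.
3. If $x$ is on the $F$-path between $a$ and $b$, then every path of $G$ between $a$ and $b$ meets $B(x)$.

**Proof:** Since $M(v)$ is a clique, $M(v)\subseteq B(p(v))$. Iterating gives part 1, which implies part 2. For part 3, the $F$-paths joining consecutive vertices of the given path cover the $F$-path from $a$ to $b$. Apply part 1 to one that contains $x$. ∎

**Lemma 3.2** If $X=\bigcup_{y\in Y}B(y)$, then $\mathrm{ch}(Y)\le|Y|+\mathrm{vol}(X)$.

**Proof:** Let $p(w)\in Y$. If $V_w$ meets $Y$, choose $y\in V_w\cap Y$ of least depth. Then $p(w)$ is the nearest proper ancestor of $y$ in $Y$, so $y$ determines $w$. This accounts for at most $|Y|$ children. The remaining subtrees $V_w$ are pairwise disjoint, and each sends an edge of $T$ into $X$ by Lemma 3.1(2). ∎

### 3.2 Encoding the Elimination Tree

Call $U\subseteq V$ *closed* if it contains the lowest common ancestor of any two of its members. Let $F_U$ be the tree on $U$ in which the parent of a vertex is its nearest proper ancestor in $U$. The next lemma says that, given $T$, the tree $F_U$ has a short description.

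**Lemma 3.3** Fix $T$, $m$ and $u$. As $G$, $F$ and the closed set $U$ of size $u$ vary, at most $(Cm/u)^{25u}$ different pairs $(U,F_U)$ occur.

**Proof:** Fix a depth-first order of $T$, and list $U$ in this order as $x_1,\dots,x_u$. For $i<u$, let $P_i$ be the $T$-path from $x_i$ to $x_{i+1}$, and let $b_i$ be the largest $G$-degree on $P_i$. Each edge of $T$ lies on at most two of these paths, so a vertex $y$ lies on at most $2\deg_T(y)$ of them. By Cauchy–Schwarz and (1),
$$\sum_i\sqrt{b_i}\le2\sum_y\deg_T(y)\sqrt{\deg_G(y)}\le Cm.$$
The AM–GM inequality gives $\prod_i\sqrt{b_i}\le(Cm/u)^u$.

Let $P_i'$ be the $F_U$-path from $x_i$ to $x_{i+1}$. Since $U$ is closed, its vertices lie on the corresponding $F$-path. Fix $b$ and $x\in U$. If $x\in P_i'$ and $b_i=b$, then by Lemma 3.1(3) the path $P_i$ contains a vertex of the clique $B(x)$ whose $G$-degree is at most $b$. So $|B(x)|\le b+1$, and there are at most $2b(b+1)\le4b^2$ such indices $i$.

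For each $b$, color the paths $P_i'$ with $b_i=b$ greedily, in order of the depth of their top vertices, so that paths of one color are vertex-disjoint. An earlier path that meets the current one contains the current top vertex, so $4b^2$ colors suffice. Using separate palettes for different $b$, we can give $P_i'$ an integer color $\chi_i\in[2,5b_i^3]$. Put $\chi_0=\chi_u=1$.

We record:

1. the set $U$;
2. the shape of $F_U$, as an unlabeled ordered tree;
3. the pair $(\chi_{i-1},\chi_i)$ at the position of $x_i$ in that shape, for each $i$.

This record determines $F_U$. For each color it shows the endpoints of a family of disjoint paths. An edge lies on one of these paths exactly when an odd number of those endpoints lie below it. So we recover the paths, and by following them from the position with first entry 1 we locate $x_1,x_2,\dots$ in turn.

Items 1 and 2 have at most $(en/u)^u$ and $4^u$ possibilities. The $2u$ integers in item 3 have product at most $\Pi=(Cm/u)^{12u}$. The number of such sequences is at most $\Pi^2(\sum_{j\ge1}j^{-2})^{2u}$. Multiplying these bounds proves the lemma. ∎

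## 4 Size of the Model Chosen by Forward Selection

Suppose we have $N$ independent observations of $n$ independent Gaussian variables. Let $r_{xy}$ and $r_{xy|S}$ denote sample correlations and partial correlations.

Adding an eligible edge $xy$ lowers the KL divergence from the saturated model by the empirical conditional mutual information of $x$ and $y$ given $S$, the clique of their common neighbors [DGJ01, Corollary 4.1]. The *deviance* of the edge is $2N$ times this quantity. For Gaussian data it equals $-N\log(1-r_{xy|S}^2)$ [Lau96]. Pairs in different components are always eligible, with $S=\emptyset$.

Fix a threshold $\kappa>0$; AIC corresponds to $\kappa=2$. There are two kinds of steps:

- A *forward step* adds an eligible edge of largest deviance, provided that deviance exceeds $\kappa$.
- A *backward step* deletes any edge of deviance at most $\kappa$ whose removal preserves chordality.

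**Theorem 4.1** For every $\kappa>0$ there is a constant $K$ such that, if $N\ge(\log n)^{12}$, the following holds whp. Every model reachable from the null model by forward and backward steps has at most $Kn$ edges. Every such model that admits no forward step has at least $n-1$ edges. Moreover, $K=1+O(1/\kappa)$ as $\kappa\to\infty$.

For the proof, let $\nu=N-1$ and $Z_{xy}=\sqrt\nu\,r_{xy}$. Let $T$ be the maximum spanning tree for the weights $|Z_{xy}|$, which is the Chow–Liu tree. Let
$$R=\{xy:|Z_{xy}|\ge\sqrt\kappa/2\},\qquad t_*=\sqrt{2\Lambda-4\log\Lambda},$$
and let $\Psi(t)$ be the two-sided standard normal tail. For a tree $\tau$, let $E_\tau$ be the event that $T=\tau$ and $t_*\le|Z_e|\le3\sqrt\Lambda$ for all $e\in\tau$. On this event all pairs satisfy $|Z_{xy}|\le3\sqrt\Lambda$.

When $N\ll n$ the $Z_{xy}$ are far from independent, and $T$ depends on all of them. The following lemma, proved in Appendix B, handles both difficulties.

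**Lemma 4.1** Let $N\ge\Lambda^{12}$ and $D=10^4$, and let $n$ be large.

1. On $E_\tau$, the deviance of $xy$ given $S$ is $(1+o(1))(Z_{xy}+o(1))^2$, uniformly for $|S|=o(\sqrt N/\Lambda)$.
2. Whp, $E_\tau$ holds for some $D$-tame $\tau$.
3. For every $D$-tame $\tau$, conditionally on $E_\tau$, the graph $R$ is $\Psi(\sqrt\kappa/5)$-spread outside $\tau$.

**Proof of Theorem 4.1:** By Lemma 4.1(2) we may condition on $E_\tau$ with $\tau$ tame. By Lemma 4.1(3), both (2) and the conclusion of Theorem 2.2 hold whp. We show by induction that every reachable model $G$ satisfies:

- $G\subseteq R$;
- $G$ and $G\cap T$ have the same components.

The first property and (2) give $|S|<\Lambda^{3/2}$ at the next step. By Lemma 4.1(1), an added edge therefore lies in $R$, and an edge of $T$ always has deviance above $\kappa$. In particular no edge of $T$ is deleted, so deletions preserve both properties. So do additions within a component. An added edge between two components has the largest $|Z_{xy}|$ of all pairs in different components, so it belongs to $T$. This completes the induction.

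The edges of $T\setminus G$ are bridges of $G\cup T$. Hence $G\cup T$ is chordal, and Theorem 2.2 bounds its size. Since $\Psi(\sqrt\kappa/5)\le e^{-\kappa/50}$, we get $K=1+O(1/\kappa)$. Finally, if $G$ is disconnected, some edge of $T$ joins two components, and a forward step is possible. ∎

The large-sample limit gives a statement about random graphs alone.

**Corollary 4.1** Fix $0<p<1$ and order the edges of $G(n,p)$ at random. Starting from the empty graph, repeatedly add the first eligible edge in this order. The resulting maximal chordal subgraph has $\Theta(n)$ edges whp.

**Proof:** Generate the graph and the order by thresholding and ranking $|Z_{xy}|$, for independent standard normal $Z_{xy}$. This is the limit of our statistics as $N\to\infty$, so $T$ is tame whp by Lemma 4.1(2). Given $T$ and its weights, the other weights are independent, and each is conditioned only to be below a bound. So the graph is $p$-spread outside $T$. It is connected whp, and then the output contains $T$ as above. Theorem 2.2 applies. ∎

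## 5 Backward Selection

The same steps behave very differently when started from the saturated model. The proof uses the clique separator idea of [GRE84].

**Theorem 5.1** Fix $\kappa>0$ and let $N\ge n^3$. Whp every model reachable from the saturated model has a clique of $(1-o(1))n$ vertices.

**Proof:** Lemma 4.1(1) now applies to all sets $S$, so no pair with $|Z_{xy}|\ge2\sqrt\kappa$ is ever deleted. These pairs include $T$, so the model is connected.

Fix a small $\epsilon>0$ and let $s=\lceil\epsilon n\rceil$. Apart from the event $\max|Z_{xy}|>3\sqrt\Lambda$, inequality (5) of Appendix B shows that two given disjoint $s$-sets have no such pair between them with probability at most $(o(1))^s$. There are at most $4^n$ choices of the sets, so whp the model has an edge between any two of them.

Take a lowest vertex $x$ of an elimination tree with $|V_x|>s$. Some union $X$ of subtrees rooted at children of $x$ has $s\le|X|<2s$. By Lemma 3.1(2), no edge joins $X$ to $V\setminus(X\cup B(x))$. The latter set thus has fewer than $s$ vertices, and $|B(x)|>n-3s$. ∎

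## 6 Binary Variables

For binary variables, an edge with separator $S$ adds $2^{|S|}$ parameters. Forward selection adds the eligible edge that maximizes its deviance minus $\kappa2^{|S|}$, as long as this is positive. Again AIC is $\kappa=2$.

**Theorem 6.1** Let the variables be independent, binary and nondegenerate. For every $\kappa>1$ there is a constant $K$ such that
$$\lim_{n\to\infty}\limsup_{N\to\infty}P(\text{the selected model has more than }Kn\text{ parameters})=0.$$

**Proof:** The number of parameters of a model is its number of nonempty cliques, $f=\sum_v2^{d_v}\ge m$.

We first count the chordal supergraphs of a tame tree with a given $f$. Lemma 3.3 with $U=V$ gives at most $f(Cf/n)^{25n}$ elimination trees. Specifying each $M(v)$ as a subset of $B(p(v))$ takes
$$\sum_v|B(p(v))|=\sum_{j\ge0}\mathrm{ch}(Y_j)$$
bits, where $Y_j=\{y:d_y\ge j\}$. The sets $B(y)$ with $y\in Y_j$ have total size at most $(j+1)2^{-j}f$. Also $\mathrm{vol}(X)\le C\sqrt{n|X|}$ by (1). So Lemma 3.2 gives $\mathrm{ch}(Y_j)\le\min(n,Cf2^{-j/3})$, and the number of bits is $O(n\log(2f/n))$. There are therefore at most $(Cf/n)^{Cn}$ such graphs.

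For nonempty $A\subseteq V$, multiply together the variables in $A$, standardized by their true means and variances. Let $Z_A$ be $N^{-1/2}$ times the sum of this product over the sample. As $N\to\infty$, the $Z_A$ converge jointly to independent standard normals. By the usual chi-squared expansion, $2N$ times the KL divergence of the empirical marginal on a set $B$ from the true one is $\sum_{\emptyset\ne A\subseteq B}Z_A^2+o_P(1)$. Hence the deviance of $xy$ given $S$ is
$$\sum_{A\subseteq S}Z^2_{A\cup\{x,y\}}+o_P(1),$$
with one term for each newly created clique.

As in Section 4, the edges added between components lie in the Chow–Liu tree $T$, and $G\cup T$ is chordal. Suppose $G\cup T$ has $f>Kn$ cliques. Its $f'=f-2n+1$ cliques other than the vertices and the edges of $T$ were created by steps within components. Put $\kappa'=(1+\kappa)/2$. Except with probability vanishing as $N\to\infty$, the sum of $Z_A^2$ over these cliques is then at least $\kappa'f'$.

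Now pass to the limiting normals, for which $T$ is tame whp, as in Corollary 4.1. Given $T$ and its weights, the remaining $Z_A^2$ are independent and stochastically at most $\chi^2_1$. For a fixed graph, Chernoff's inequality bounds the probability of so large a sum by $e^{-If'}$, where $I=(\kappa'-1-\log\kappa')/2>0$. For $K$ large,
$$\sum_{f>Kn}(Cf/n)^{Cn}e^{-If/2}\to0.\qquad∎$$

## 7 Conclusions

On Gaussian noise, forward selection in decomposable models admits a bounded number of false edges per variable, however lenient the fixed threshold. In the large-sample limit, decomposability reduces the $\Theta(n^2)$ significant pairs to at most $O(n\log n)$, and the greedy order removes the logarithm. A search started from the saturated model has no such protection.

We have not tried to optimize $K$ or the exponent 12. It remains open whether the number of edges per variable converges, whether the binary result holds for small samples, and how many false edges are added when the variables are dependent.

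## A Proof of Theorem 2.2

Describing a whole graph costs too many bits per edge for a union bound when $\beta$ is close to 1. The proof therefore works at one clique size at a time. It has two parts: (i) long chains of vertices attached to large cliques are rare, and (ii) few other vertices lie near these chains.

For a chordal graph $G\supseteq T$ with $m$ edges and an elimination tree, define
$$W_k=\sum_{v:\,d_v\ge k}(1+\mathrm{ch}(v))(d_v+1).$$
Set
$$\ell=\frac{\log(1/\beta)}{16},\qquad L=\lceil20/\ell\rceil,\qquad\theta=\min\Big(\frac{\ell}{200},\frac1{4D}\Big).$$
Let $k_0\ge\max(8,2L)$ be sufficiently large in terms of $D$ and $\beta$.

**Definition:** The *chain* of $v$ consists of $v$ and its $L-1$ nearest proper ancestors. A *$k$-packing* is a set of vertices with $d_v\ge k$ whose chains are pairwise disjoint.

**Lemma A.1** Whp, for every chordal $G$ with $T\subseteq G\subseteq T\cup R$, every elimination tree and every $k\ge k_0$, each $k$-packing has size at most
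$$\Phi_k=W_{2k}+me^{-\theta k}.$$

**Proof:** Consider any chordal $G\supseteq T$ with a $k$-packing $A$ of size $a>\Phi_k$. We extract a dense subgraph $H$ of $G$ and count the possible subgraphs.

*Construction.* For each $v\in A$, join each $y\in M(v)$ to all its proper descendants that lie in $M(v)$ or in the chain of $v$. These edges form $H$, and $H\subseteq G$ by Lemma 3.1(1).

Let $U_0$ be the union of these chains and sets $M(v)$. Every vertex of $U_0$ has $H$-degree at least $k-L\ge k/2$. Since $T$ has fewer than $|U_0|$ edges within $U_0$, we get $|H\setminus T|\ge k|U_0|/8$.

Let $\hat A$ be the closure of $A$ under lowest common ancestors, so that $|\hat A|<2a$. Put $U=U_0\cup\hat A$ and $u=|U|\le2|U_0|$. Each vertex of $U$ has a vertex of $A$ in its subtree. So the lowest common ancestor of two incomparable vertices of $U$ lies in $\hat A$, and $U$ is closed. We have
$$|H\setminus T|\ge ku/16,\qquad aL\le u,\qquad W_{2k}\le a,\qquad m\le ue^{\theta k}.$$

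*Counting.* Fix $m$, $k$ and $u$. We record $(U,F_U)$ and then $A$, which takes $u$ more bits. This determines $\hat A$ and the chains.

Next we record $M(z)\cap U$ for all $z\in\hat A$, from the top down. Let $z'$ be the nearest proper ancestor of $z$ in $\hat A$, and let $I_z$ be the set of vertices of $U$ strictly between $z$ and $z'$. By Lemma 3.1(1),
$$M(z)\cap U\subseteq I_z\cup(B(z')\cap U).$$
For the top vertex of $\hat A$, let $I_z$ consist of all its proper ancestors in $U$, and omit the second set. The right side is already known, so one bit per element suffices.

Since $\hat A$ is closed, the sets $I_z$ are disjoint, and each $z'$ is used at most $\mathrm{ch}(z')$ times. The sets $I_z$ thus cost at most $u$ bits. The sets $B(z')$ with $d_{z'}<2k$ cost at most $4ak$ bits, and the others cost at most $W_{2k}\le a$. The total is at most $u+5uk/L$.

The record determines $H$. By Lemma 3.3, the number of possible $H$ is at most
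$$(Ce^{\theta k})^{25u}\,2^{2u+5uk/L}\le e^{\ell ku/2}.$$
This family of graphs depends only on $T$, $m$, $k$ and $u$.

*Union bound.* On the event (2), every subgraph of a chordal $G\subseteq T\cup R$ has degeneracy at most $\Lambda^{3/2}$, so we need only consider such $H$. Each has $P(H\setminus T\subseteq R)\le e^{-\ell ku}$. For given $k$ and $u$ there are at most $ue^{\theta k}$ values of $m$, and $m\ge n-1$. The failure probability is therefore at most
$$o(1)+\sum_{k,u\ge1:\ ue^{\theta k}\ge n-1}ue^{\theta k-\ell ku/2}.$$
The sum is a tail of a convergent series, so it tends to zero. ∎

**Lemma A.2** On the event of Lemma A.1, $W_k\le k^{4L}\Phi_k$ for all $k\ge k_0$.

**Proof:** Let $Y_0$ be the union of the chains of a maximal $k$-packing, so that $|Y_0|\le L\Phi_k$. Let $Y_{j+1}$ consist of $Y_j$ and all its children. By maximality, the chain of every vertex with $d_v\ge k$ meets $Y_0$. So $Y_L$ contains all these vertices and their children, and
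$$W_k\le W_{2k}+4k|Y_L|.$$

The vertices of $Y_j$ with $d_v\ge2k$ have at most $W_{2k}$ children. For the others, the sets $B(v)$ cover at most $2k|Y_j|$ vertices. By Lemma 3.2 and (1), they have at most $(2k^2+1)|Y_j|+me^{-\theta k}$ children. Hence
$$|Y_{j+1}|\le(2k^2+2)|Y_j|+\Phi_k.$$
It follows that $|Y_L|\le L(2k^2+3)^L\Phi_k$, which gives the lemma for $k_0$ large. ∎

**Proof of Theorem 2.2:** Apply Lemma A.2 at $k_j=2^jk_0$ for $j=0,1,\dots$, noting that $W_k=0$ for $k\ge n$. Since $j+1\le\log_2k_j$,
$$W_{k_0}\le m\sum_{j\ge0}k_j^{4L(j+1)}e^{-\theta k_j}\le m\sum_{j\ge0}\exp(6L\log^2k_j-\theta k_j)\le\frac m2$$
for $k_0$ large. But $m=\sum_vd_v\le k_0n+W_{k_0}$. Therefore $m\le2k_0n$, and $W_0\le2k_0n+W_{k_0}\le3k_0n$.

For the last assertion, let $\beta\le1/2$. Then $R$ is also $1/2$-spread, so whp $W_0\le Cn$ with $C$ depending only on $D$. At most $e^{C'n}$ chordal supergraphs of $T$ have an elimination tree with $W_0\le Cn$. Indeed, Lemma 3.3 with $U=V$ counts the elimination trees, and $W_0$ further bits specify all the sets $M(v)\subseteq B(p(v))$. By (2) and a union bound, whp none of these graphs with more than $(C'+1)n/\log(1/\beta)$ edges outside $T$ lies in $T\cup R$. ∎

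## B Proof of Lemma 4.1

After centering and normalizing, the data columns are independent uniform unit vectors $\xi_v\in\mathbb R^\nu$, with $r_{xy}=\langle\xi_x,\xi_y\rangle$. Put
$$\rho=3\sqrt{\Lambda/\nu},\qquad\eta=\Lambda^3/\sqrt\nu=O(\Lambda^{-3}).$$
Call a family of unit vectors *nearly orthogonal* if its pairwise inner products are at most $\rho$ in absolute value. The spherical cap bound $P(|Z_{xy}|>t)\le2e^{-t^2/2}$ shows that the $\xi_v$ are nearly orthogonal whp.

### B.1 Proof of Part 1, and a Gaussian Approximation

If $s\rho\le1/2$, the Gram matrix of $s$ nearly orthogonal vectors has least eigenvalue at least $1/2$. So if a further vector has inner product at most $\rho$ in absolute value with each of them, its projection $\pi$ on their span satisfies
$$\|\pi\|^2\le2s\rho^2.\tag{3}$$
Projecting $\xi_x$ and $\xi_y$ on the span of the vectors indexed by $S$ gives
$$r_{xy|S}=\frac{r_{xy}-\langle\pi_x,\pi_y\rangle}{\sqrt{(1-\|\pi_x\|^2)(1-\|\pi_y\|^2)}}=r_{xy}+O(|S|\Lambda/\nu).$$
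This proves part 1. ∎

The other two parts use the following approximation.

**Lemma B.1** Fix nearly orthogonal vectors $(\xi_w)_{w\in X}$, a vertex $v\notin X$, and disjoint sets $J,Q\subseteq X$ of size at most $\Lambda^2$. Condition on values of $Z_{vj}$, $j\in J$, of absolute value at most $3\sqrt\Lambda$. There are jointly Gaussian centered variables $(\gamma_w)_{w\in X\setminus J}$, of variance at most 1, such that:

1. the $\gamma_q$ with $q\in Q$ are standard normal, and independent of each other and of the rest;
2. except with probability $3e^{-\Lambda^2/2}$,
$$|Z_{vw}-\gamma_w|\le C\eta(1+|\gamma_w|)\quad\text{for all }w\in X\setminus J.\tag{4}$$

**Proof:** We identify index sets with their vectors. Write $\xi_v=\pi+\sqrt{1-\|\pi\|^2}\,g/\|g\|$, where $\pi$ is the fixed projection of $\xi_v$ on the span of $J$, and $g$ is standard Gaussian in the orthogonal complement.

Apply Gram–Schmidt to $J$ and then $Q$, and let $e_q$ be the vectors obtained for $q\in Q$. By (3), $\|e_q-\xi_q\|=O(\Lambda\rho)$. Set
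$$\gamma_q=\langle g,e_q\rangle,\qquad g_1=\sum_{q\in Q}\gamma_qe_q,\qquad\gamma_w=\langle g-g_1,\xi_w\rangle\quad(w\notin Q).$$
Property 1 is immediate.

By Gaussian concentration, $\|g_1\|\le2\Lambda$ and $|\,\|g\|-\sqrt\nu\,|\le2\Lambda$, except with the stated probability. In that case (3) gives
$$\langle g,\xi_w\rangle=\gamma_w+O(\Lambda^2\rho),\qquad\sqrt\nu\,\langle\pi,\xi_w\rangle=O(\eta),\qquad\frac{\sqrt{\nu(1-\|\pi\|^2)}}{\|g\|}=1+O(\eta).$$
Since $\Lambda^2\rho=O(\eta)$, these imply (4). ∎

Let $\psi(t)=P(|Z_{xy}|\ge t)$. For $t\le3\sqrt\Lambda$, moving $t$ by $O(\eta(1+t))$ changes $\Psi(t)$ by a factor $1+o(1)$, and $\Psi(t)^2\gg e^{-\Lambda^2/2}$. Apply the lemma with $J=\emptyset$ and $|Q|\le2$. It shows that $\psi(t)=(1+o(1))\Psi(t)$, and that two of the $|Z_{vw}|$ both reach $t$ with probability $(1+o(1))\psi(t)^2$.

So, for a fixed nearly orthogonal family $X$ and $\mu=|X|\psi(t)$, the second moment inequality gives
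$$P(|Z_{vw}|<t\text{ for all }w\in X)\le1-\frac{\mu}{1+(1+o(1))\mu}.\tag{5}$$
Given the vectors of $X$, these events are independent for different $v\notin X$.

### B.2 Proof of Part 2

For $1\le j\le n$, let $\lambda_j=500\log(en/j)$. Let $\Gamma_j$ be the graph of pairs with $|Z_{xy}|\ge t$, where $\psi(t)=\lambda_j/n$. These graphs decrease as $j$ grows.

Let $|X|=j\le n/2$, so that $\mu=j\lambda_j/n$. By (5), the probability that $X$ is nearly orthogonal and no edge of $\Gamma_j$ leaves it is at most:

- $\exp(-\mu n/204)\le(en/j)^{-2j}$, if $\mu\le100$;
- $50^{-n/2}$, if $\mu>100$.

Summing over all $X$ gives $o(1)$. So whp every set of size $j\le n/2$ is left by an edge of $\Gamma_j$.

It follows that each $\Gamma_j$ has fewer than $2j$ components. Otherwise its $j$ smallest components would form a set of some size $j'\in[j,n/2]$ left by no edge of $\Gamma_{j'}\subseteq\Gamma_j$. By Kruskal's algorithm, $T$ has at most $2j-2$ edges outside $\Gamma_j$. In particular $T\subseteq\Gamma_1$. Since $\psi(t_*)=\Theta(\Lambda^{3/2}/n)$ exceeds $\lambda_1/n$, all edges of $T$ have $|Z_e|\ge t_*$.

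The statistics $Z_e$ on the edges of a fixed forest are independent, by rotational invariance. Let $|X|=j$ and $s=\lceil6j\lambda_j\rceil$. The probability that $\Gamma_j$ contains a forest of $s$ edges, all meeting $X$, is at most
$$\binom{jn}{s}(\lambda_j/n)^s\le2^{-s}\le(en/j)^{-2j}.$$
This too sums to $o(1)$. Hence whp $\mathrm{vol}(X)\le2(s+2j)\le10^4j\log(en/j)$ for every nonempty $X$. ∎

### B.3 Proof of Part 3

We use two classical facts about centered Gaussian vectors. Šidák's inequality states that $P(|\gamma_w|\le a_w\ \forall w)\ge\prod_wP(|\gamma_w|\le a_w)$ [Sid67]. Prékopa's theorem, that marginals of log-concave functions are log-concave, implies that $s\mapsto P(|\gamma_w|\le sa_w\ \forall w)$ is log-concave [Pre73].

Put $\alpha=\Psi(\sqrt\kappa/4)<\beta=\Psi(\sqrt\kappa/5)$. Let $H$ be disjoint from $\tau$, with degeneracy at most $\Lambda^{3/2}$. We prove $P(H\subseteq R\mid E_\tau)\le\beta^{|H|}$ by induction on $|H|$.

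Choose a vertex $v$ whose set $Q$ of $H$-neighbors has $1\le|Q|\le\Lambda^{3/2}$. Let $J$ be its set of $\tau$-neighbors, so that $|J|\le D\log(en)\le\Lambda^2$. Condition on all vectors other than $\xi_v$, and on $Z_{vj}$ for $j\in J$. This decides whether $H-v\subseteq R$, and fixes all the weights on $\tau$.

If $E_\tau$ is still possible, the fixed vectors are nearly orthogonal, and $E_\tau$ is the event
$$|Z_{vw}|<t_w\quad\text{for all }w\notin J\cup\{v\}.$$
Here $t_w\ge t_*$ is the least weight on the $\tau$-path from $v$ to $w$. It suffices to show that, given this event, all edges from $v$ to $Q$ lie in $R$ with probability at most $\beta^{|Q|}$.

Apply Lemma B.1, and define
$$\varphi(s)=P\big(|\gamma_w|\le st_w\text{ for all }w\notin J\cup Q\cup\{v\}\big).$$
By (4) and independence, for some $\delta=O(\eta)$,
$$P(E_\tau,\ vq\in R\ \forall q\in Q)\le\alpha^{|Q|}\varphi(1+\delta)+3e^{-\Lambda^2/2},$$
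$$P(E_\tau)\ge(1-o(1))\,\varphi(1-\delta)-3e^{-\Lambda^2/2}.$$
The second line uses $P(|\gamma_q|\le t_*/2\ \forall q\in Q)=1-o(1)$.

Since $(1-1/\Lambda)^2t_*^2\ge t_*^2-4$, Šidák's inequality gives
$$\varphi(1-1/\Lambda)\ge(1-C\Lambda^{3/2}/n)^n\ge e^{-C'\Lambda^{3/2}}.$$
Also $\alpha^{|Q|}\ge e^{-C\Lambda^{3/2}}$, so both additive error terms are negligible.

The function $\log\varphi$ is concave and at most zero. Its slope on $[1-\delta,1+\delta]$ is thus at most its average slope on $[1-1/\Lambda,1-\delta]$, which is $O(\Lambda^{5/2})$. Hence
$$\varphi(1+\delta)/\varphi(1-\delta)\le\exp(O(\eta\Lambda^{5/2}))=1+o(1).$$
The conditional probability is at most $(1+o(1))\alpha^{|Q|}\le\beta^{|Q|}$ for large $n$. Averaging over the conditioning completes the induction. ∎
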